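# Dimension and Margin Requirements of the pAp@k Metric for Recommender Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The pAp@k risk of a user vanishes as soon as some $k$ relevant items outrank all irrelevant ones. We determine how much geometry this freedom saves. A catalog of $n$ items is embedded once, and every possible user with $n_+$ relevant items, where $k\le n_+\le n/2$, must be served by a linear score function of their own. The answer is governed by $\Lambda=\log(n/k)/\log(n/n_+)$. The least dimension that permits zero risk is $\Theta(1+k/\Lambda)$, and it is $(2+o(1))k/\Lambda$ when $\Lambda$ and $k/\Lambda$ tend to infinity. In unrestricted dimension, the best normalized margin is $(1+o(1))\sqrt{\Lambda/k}$ when $\Lambda\to\infty$ and $k/\Lambda\gg(\log\log(n/k))^2$. In these regimes, the known dimension $2k$ and margin $1/\sqrt k$ of exact top-$k$ retrieval thus carry over with $k$ replaced by $k/\Lambda$. Each bound is attained by an explicit embedding that does not depend on $n_+$. We also find, asymptotically, the largest $k$ at which pure noise can be fitted with zero risk.

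## 1. Introduction

A recommender system that displays $k$ items need not identify everything a user likes. The pAp@k metric (Budhiraja et al., 2020) reflects this by comparing only the top $\beta=\min(k,n_+)$ relevant items with the top $k$ irrelevant ones. Hiranandani et al. (2020) advocate it for systems whose users differ widely in engagement, that is, in $n_+$. They construct four surrogates, each consistent under a margin condition, and they prove a generalization bound. Their analysis leaves open when a feature space is rich enough for these conditions to hold across users.

For users with at most $k$ relevant items, the question is that of exact retrieval, and the answer is known. Dimension $2k$ is necessary and sufficient in a large catalog, and the best margin is about $1/\sqrt k$ (Wang et al., 2026; Bangachev et al., 2026). Zero partial-AUC risk requires exact retrieval of all $n_+$ relevant items, so its cost grows with engagement.

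For pAp@k the cost falls with engagement (Table 1). The saving is the *engagement factor*
$$\Lambda=\frac{\log(n/k)}{\log(n/n_+)},$$
which equals $1$ when $n_+=k$ and has order $\log(n/k)$ when a constant fraction of the catalog is relevant.

**Table 1.** Cost of serving every user with $n_+$ relevant items, for $k\le n_+\le n/2$. The last row holds in the asymptotic regimes of Corollaries 1 and 3.

| Requirement | Least dimension | Best margin |
|---|---|---|
| Zero partial-AUC risk | $\Theta(n_+)$ | $\Theta(1/\sqrt{n_+})$ |
| Zero pAp@k risk, $n_+=k$ | $\Theta(k)$ | $\Theta(1/\sqrt k)$ |
| Zero pAp@k risk (this paper) | $(2+o(1))\,k/\Lambda$ | $(1+o(1))\sqrt{\Lambda/k}$ |

One might try to obtain this saving by bundling items into fixed groups and recommending whole groups. That fails for any user who dislikes one item in every group. Our embeddings instead contain overlapping groups, arranged so that no sufficiently large set of items avoids them all.

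Our contributions, all for linear score functions and $n_+\le n/2$, are the following.

- We construct one embedding in $\mathbb R^d$ for all engagement levels and prove a matching lower bound. This gives the order of the least dimension for all $k\le n_+$, and its leading constant when $\Lambda$ and $k/\Lambda$ are large (Section 4).
- For large $\Lambda$, we determine the inverse of the best margin up to a factor $1+o(1)$ and an additive $O(\log\log(n/k))$. For fixed $k$ and fixed density $n_+/n$, a sufficiently large catalog even admits margin $1/4$ (Section 5.1).
- When $n_+\ge2k$, the margin conditions of the three convex surrogates need dimension $\Omega(n_+)$ in order to hold for all users (Section 5.2).
- When $d$, $\Lambda$ and $n/n_+$ are large, pure noise can be fitted perfectly up to $k\approx d\Lambda/2$ and no further. This limits any improvement of the generalization bound (Section 6).

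All proofs are in the appendices.

## 2. Related Work

The weak margin condition was introduced for precision@k by Kar et al. (2015) and adapted to pAp@k by Hiranandani et al. (2020). Both papers take the features as given. Weller et al. (2025) asked which dimension is needed to retrieve every $k$-subset of a catalog. Wang et al. (2026) showed that $\min(2k,n-1)$ is the exact dimension for subsets of size at most $k$, and that the best margin is asymptotic to $1/\sqrt k$ as $n/k\to\infty$. The construction in dimension $2k$ goes back to Gale (1963) and Alon et al. (1985). Bangachev et al. (2026) determined the dimension needed to reach the optimal order of margin. These results require all relevant items to be retrieved, which is our endpoint $\Lambda=1$.

The closest geometric work concerns $\varepsilon$-nets. A user with $n_+\ge k$ cannot be served exactly when the irrelevant items form a $(k/n)$-net for halfspaces. Alon (2012) connected such nets with density theorems of Ramsey theory. Pach & Tardos (2013) proved lower bounds of the optimal order in $\mathbb R^4$, and Kupavskii et al. (2016) extended them to $\mathbb R^d$. These bounds address the case in which $n_+/n$ is constant. For sparser users, the lemma of Pach and Tardos supplies on the order of $(n_+/n)\log n$ relevant items at the top, which is trivial below $n_+=n/\log n$. We obtain the optimal order $\log n/\log(n/n_+)$ in a larger constant dimension.

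Our encoding of strings by prefixes and suffixes is inspired by the construction of Pach and Tardos. We also use the counting arguments of Kővári et al. (1954) and Erdős (1964), the entropy method for counting paths (see Kopparty & Rossman, 2011), and the sampling argument of Clarkson & Shor (1989). The upper bound on the margin combines a perceptron potential (Novikoff, 1962) with the idea of sample compression (Littlestone & Warmuth, 1986).

## 3. Preliminaries and Background

An *embedding* is a list $x_1,\dots,x_n\in\mathbb R^d$. A *user* is a nonempty set $S\subseteq[n]$ of relevant items, or positives. We put $n_+=|S|$, $n_-=n-n_+$ and $\beta=\min(k,n_+)$. Throughout, $k\le n/2$ and $n_+\le n/2$.

Each user has a score function $x\mapsto w^Tx$, where $w$ may depend on $S$. The experiments of Hiranandani et al. (2020) use a model that is linear in user features, item features and their coordinatewise product. It takes this form when the user features are free.

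**Definition 1.** Let $x^+_{(i)}$ and $x^-_{(j)}$ be the positive and the negative with the $i$-th and $j$-th highest scores in their classes. The *pAp@k risk* is
$$\widehat R(w;S)=\frac1{\beta k}\sum_{i=1}^{\beta}\sum_{j=1}^{k}\mathbb 1\big[w^Tx^+_{(i)}\le w^Tx^-_{(j)}\big].$$
The *gain* is $1-\widehat R$. The vector $w$ realizes the *weak $\beta$-margin* if $w^Tx^+_{(\beta)}-w^Tx^-_{(1)}\ge1$.

**Definition 2.** A *top set* is a set of the form $\{i:w^Tx_i>\theta\}$. The *depth* $\tau(S)$ is the largest size of a top set contained in $S$. For an embedding in the unit ball, the *margin* of $S$ is
$$\delta(S)=\max_{\|w\|\le1}\big(w^Tx^+_{(\beta)}-w^Tx^-_{(1)}\big).$$

Zero risk is attainable if and only if $\tau(S)\ge\beta$. After rescaling $w$, this is also equivalent to realizing the weak $\beta$-margin.

**Definition 3.** Let $k\le n_+$. We write $D(n,n_+,k)$ for the least dimension of an embedding with $\tau(S)\ge k$ for all $S$ of size $n_+$. We write $\Delta(n,n_+,k)$ for the supremum of $\min_{|S|=n_+}\delta(S)$ over embeddings in the unit ball of any dimension.

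Logarithms are to base 2, and
$$\lambda=\log(n/n_+)\ge1,\qquad \Lambda_t=\frac{\log(n/t)}{\lambda},\qquad\Lambda=\Lambda_k .$$
In all statements, $\eta\in(0,1/2]$ is arbitrary and $K$ is a sufficiently large constant depending only on $\eta$.

### 3.1. Background: The Moment Curve

Give item $i$ the features $(c_i,c_i^2,\dots,c_i^{2h})$, with the $c_i$ distinct. If $|T|\le h$, then $\prod_{j\in T}(c_i-c_j)^2$ is an affine function of these features. It vanishes on $T$ and is positive elsewhere, so $T$ is a top set. In particular, $D(n,n_+,k)\le2k$. This construction spends two dimensions per recommended item. We next show that two dimensions can pay for about $\Lambda$ items.

## 4. Embedding Dimension for pAp@k

### 4.1. One Embedding for All Engagement Levels

We identify the items with points of a grid that has three factors. The first factor consists of binary strings. Eight features suffice to select the strings obtained by splicing a prefix of one string $v$ to a suffix of another string $u$ at regularly spaced cuts. The user chooses the spacing, and this is how the embedding adapts to $n_+$. Moment curves then select a few values of the second factor and almost $d/2$ values of the third. An entropy argument shows that every sufficiently large $S$ contains a large product of this kind.

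**Theorem 1.** *For all $n\ge d\ge K$, there is an embedding in $\mathbb R^d$, depending only on $n$, $d$ and $\eta$, in which every user with $n_+\le n/2$ satisfies*
$$\tau(S)\ge\min\{n_+,\,(1-\eta)d/2\}.$$
*If moreover $\Lambda_d\ge K$, then*
$$\tau(S)\ge(1-\eta)\,d\Lambda_d/2 .$$

### 4.2. A Matching Lower Bound

For large $\Lambda_d$, the second guarantee cannot be improved, even by an embedding designed for one value of $n_+$ and tested only on a random user.

**Theorem 2.** *Fix an embedding of $n>d$ items in $\mathbb R^d$, and let $S$ be a uniformly random set of size $n_+\le n/2$. For every integer $j\ge1$,*
$$\Pr[\tau(S)\ge j]\le(n/d)^{d/2}\,\big(26(1+j/d)\big)^d\,2^{-j\lambda}.\tag{1}$$
*Consequently, $\tau(S)\le(1+\eta)d\Lambda_d/2+Kd$ with probability at least $1-2^{-d}$.*

**Corollary 1.** *Uniformly over $k\le n_+\le n/2$,*
$$D(n,n_+,k)=\Theta(1+k/\Lambda).$$
*If $\Lambda\to\infty$ and $k/\Lambda\to\infty$, then $D(n,n_+,k)=(2+o(1))\,k/\Lambda$.*

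For imbalanced data we can also describe the metric below this dimension. The achievable gain is asymptotically linear in $d$.

**Corollary 2.** *Let $k\le n_+$, and let $d$, $\Lambda$ and $n/n_+$ tend to infinity. Then*
$$\max_{x_1,\dots,x_n\in\mathbb R^d}\ \min_{|S|=n_+}\ \max_w\ \big(1-\widehat R(w;S)\big)=\min\Big\{1,\frac{d\Lambda}{2k}\Big\}+o(1).$$

## 5. Margins for pAp@k

### 5.1. The Best Weak Margin

The embedding of Theorem 1 has very small margins. If the dimension is unrestricted, the same grid can be embedded so that engagement increases the margin instead. The splices are then replaced by products of two-element sets.

**Theorem 3.** *For all $k\le n/2$, there is an embedding in the unit ball, depending only on $n$, $k$ and $\eta$, in which every user with $n_+\le n/2$ has $\delta(S)\ge1/(K\sqrt\beta)$. If moreover $\Lambda\ge K$, then*
$$\frac1{\delta(S)}\le(1+\eta)\sqrt{k/\Lambda}+K\log\log(n/k).$$

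**Theorem 4.** *For all $k\le n_+\le n/2$,*
$$\Delta(n,n_+,k)^2\le(1+\eta)\,\frac{\Lambda+K}{k}.$$

Letting $\eta$ tend to zero in these two theorems gives the leading constant.

**Corollary 3.** *If $\Lambda\to\infty$ and $k/\big(\Lambda(\log\log(n/k))^2\big)\to\infty$, then $\Delta(n,n_+,k)=(1+o(1))\sqrt{\Lambda/k}$.*

When the catalog is very large compared with $k$, the additive term in Theorem 3 dominates. The next example shows that the margin then need not decay with $k$ at all.

**Proposition 1.** *For every $k$ and $\rho\in(0,1/2)$, there is an $n_0$ such that $\Delta(n,n_+,k)\ge1/4$ whenever $n\ge n_0$ and $\rho n\le n_+\le n/2$.*

### 5.2. Comparing the Margin Conditions

The weak condition is the one attached to the non-convex ramp surrogate of Hiranandani et al. (2020). Their three convex surrogates require more.

- The *$\beta$-margin* asks that any $\beta$ positives have a mean score exceeding every negative score by at least 1.
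- The *moderate $\beta$-margin* adds to the weak condition that no positive scores below a negative.
- The *strong $\beta$-margin* asks that every positive score exceed every negative score by at least 1.

**Proposition 2.** *Let $2k\le n_+\le n/2$, and fix one of these three conditions. If an embedding in $\mathbb R^d$ lets every user of size $n_+$ realize it, then $d=\Omega(n_+)$.*

For example, take $n_+=\lfloor n/100\rfloor$ and $k=O(\log n)$. The weak condition can then hold for all users in constant dimension, whereas each of the other three needs dimension $\Omega(n)$.

## 6. Generalization

Hiranandani et al. (2020) define the population risk of $f$ as
$$R(f)=\frac1{\gamma_+\gamma_-}\Pr\big[f(x^+)\le f(x^-),\ x^+\in A_+,\ x^-\in A_-\big].$$
Here $x^\pm\sim\mathcal D_\pm$ are independent, $A_\pm=\{x:\Pr[f(x^\pm)>f(x)]\le\gamma_\pm\}$, and $\gamma_-=k/n_-$. We allow any $\gamma_+\in[\gamma_-,1]$, which includes their choice. Their bound on $R-\widehat R$ contains a term of order $\sqrt{dn_-\log n_-}/k$. The next result gives a value of $k$ below which no distribution-free bound can be useful.

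**Theorem 5.** *Let $k\le n_+$, and let $d$, $\Lambda$ and $n/n_+$ tend to infinity. Draw $n_+$ positives and $n_-$ negatives independently from one distribution $\mathcal D$ on $\mathbb R^d$.*

*(a) If $k\le(1-\eta)d\Lambda/2$, there is a $\mathcal D$ under which every score function has population risk at least $1/2$, while with probability tending to one some linear score function has zero empirical risk.*

*(b) If $k\ge(1+\eta)d\Lambda/2$, then for every $\mathcal D$, with probability tending to one, no linear score function has zero empirical risk.*

Part (b) concerns pure noise only. We do not claim a matching generalization bound for arbitrary pairs $\mathcal D_+,\mathcal D_-$.

## 7. Conclusion

For pAp@k, engagement shortens the effective length of the recommendation list from $k$ to $k/\Lambda$. In the regimes of Corollaries 1 and 3, this rule gives both the least dimension and the best margin, including their leading constants. The results concern what an embedding can represent, and the constants $K$ have not been optimized. The leading constants for bounded $\Lambda>1$ remain open. So does the order of the best margin when $k/\Lambda$ is below $(\log\log(n/k))^2$, outside the range of Proposition 1.

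## Appendix A. Combinatorial Lemmas

The *density* of a subset is its size divided by the size of the ambient set. For strings $u,v$ of length $L$, the *splice* at cut $i\in\{0,\dots,L\}$ is
$$z^i=(v_1,\dots,v_i,u_{i+1},\dots,u_L).$$

**Lemma 1 (dense sets contain splices).** *Let $\rho,\varepsilon\in(0,1)$, $L\ge1$ and $q\ge1/(\rho\varepsilon^2)$. Let $\Omega$ be finite, and let $S\subseteq[q]^L\times\Omega$ have density at least $\rho$. Then there are $u,v\in[q]^L$ with at least $(1-\varepsilon)(L+1)$ distinct splices such that*
$$Q(u,v)=\{\omega:(z^i,\omega)\in S\text{ for all }i\}$$
*has density at least $\rho^{(L+1)/(1-\varepsilon)}$ in $\Omega$.*

*Proof.* Draw $(u,\omega)$ uniformly from $S$. For $i=1,\dots,L$ in turn, resample the $i$-th letter uniformly among the $m_i$ values that keep the current pair in $S$. Call the new letter $v_i$. After step $i$ the pair is $(z^i,\omega)$, and it is still uniform on $S$.

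Group the points of $S$ according to all coordinates except the $i$-th letter. There are at most $q^{L-1}|\Omega|$ groups, so
$$\mathbb E[1/m_i]\le\frac{q^{L-1}|\Omega|}{|S|}\le\frac1{\rho q}\le\varepsilon^2 .$$
Let $F$ count the indices with $u_i=v_i$. Then $\mathbb EF\le\varepsilon^2L$, and the number of distinct splices is $L+1-F$.

Jensen's inequality gives $\mathbb E\log m_i\ge\log(\rho q)$. By the chain rule for entropy,
$$\mathsf H(u,v,\omega)=\log|S|+\sum_i\mathbb E\log m_i\ge\log|\Omega|+2L\log q+(L+1)\log\rho .$$
Since $\omega\in Q(u,v)$, the same entropy is at most $2L\log q+\mathbb E\log|Q(u,v)|$. The nonnegative variable $Z=\log(|\Omega|/|Q(u,v)|)$ therefore has mean at most $(L+1)\log(1/\rho)$.

By Markov's inequality,
$$\Pr\Big[Z>\frac{(L+1)\log(1/\rho)}{1-\varepsilon}\Big]<1-\varepsilon,\qquad\Pr[F>\varepsilon L]<\varepsilon .$$
Some outcome avoids both events. ∎

Let $M$ be a power of two. For $u,v\in\{0,1\}^M$ and a divisor $b$ of $M$, let $P_b(u,v)$ be the set of splices at cuts divisible by $b$.

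**Lemma 2 (eight features select splices at every spacing).** *There are functions $\varphi,\psi:\{0,1\}^M\to\mathbb R$ with the following property. For all $u,v,b$, some nonnegative polynomial $g$, of degree at most two in each of $\varphi$ and $\psi$, satisfies $g\le1$ on $P_b(u,v)$ and $g\ge16$ elsewhere.*

*Proof.* Give cut $i$ the weight $J_i=8\gcd(i,M)^2$, and put $J=\sum_{i=0}^MJ_i$. Define
$$\varphi(z)=\sum_{j=1}^Mz_j\,2^{-(J_0+\dots+J_{j-1})},\qquad\psi(z)=\sum_{j=1}^Mz_j\,2^{-(J_j+\dots+J_M)} .$$
Let $\pi(z)=|\varphi(z)-\varphi(v)|\cdot|\psi(z)-\psi(u)|$. It vanishes at $u$ and $v$, both of which lie in $P_b(u,v)$.

For any other $z$, let $p$ be the length of the longest common prefix of $z$ and $v$. Let $r$ be the last position at which $z$ differs from $u$. Then $z$ is the splice at cut $i$ if and only if $r\le i\le p$.

Consecutive coefficients in each sum differ by a factor of at least $2^8$. Each factor of $\pi(z)$ is therefore between $2/3$ and $4/3$ times its largest term. These terms are $2^{-(J_0+\dots+J_p)}$ and $2^{-(J_r+\dots+J_M)}$. Hence
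$$\tfrac49\,2^{-J-E}\le\pi(z)\le\tfrac{16}9\,2^{-J-E},$$
where $E=\sum_{i=r}^pJ_i$ if $r\le p$, and $E\le0$ otherwise.

If $z\in P_b(u,v)$, then $[r,p]$ contains a multiple of $b$, so $E\ge8b^2$. Otherwise $[r,p]$ is empty or lies strictly between consecutive multiples of $b$. For each power of two $y<b$, such a gap contains $b/(2y)$ cuts with $\gcd(i,M)=y$. Thus $E\le\sum_y4by<4b^2$.

Put $\theta=\frac{16}{9}2^{-J-8b^2}$. We have shown that $\pi\le\theta$ on $P_b(u,v)$, and that $\pi\ge2^{4b^2}\theta/4\ge4\theta$ elsewhere. Take $g=\pi^2/\theta^2$. ∎

The next lemma is the argument of Kővári et al. (1954).

**Lemma 3.** *Let $Q\subseteq[N]\times\Omega$ have density at least $\sigma$. Let $\gamma\in(0,1]$, and let $a$ be a positive integer with $\sigma N\ge2a/\gamma$. Then for some $A\subseteq[N]$ of size $a$, the set $\{\omega:A\times\{\omega\}\subseteq Q\}$ has density at least $(2^{-\gamma}\sigma)^a$.*

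*Proof.* Let $\sigma_\omega$ be the density of the fiber over $\omega$. A uniformly random $A$ lies in this fiber with probability at least $(\sigma_\omega-a/N)_+^a$. By convexity, the average over $\omega$ is at least $(\sigma-a/N)^a\ge(\sigma(1-\gamma/2))^a$. Finally, $1-\gamma/2\ge2^{-\gamma}$. ∎

## Appendix B. The Constructions

### B.1. The Common Grid

Define the constants
$$\varepsilon=\eta/8,\qquad c_0=\log(16/\varepsilon^2),\qquad\kappa=2+2c_0,\qquad a_0=\lceil2\kappa/\varepsilon\rceil .$$
Put $t=d$ for Theorem 1 and $t=k$ for Theorem 3, and let $H=\log(n/t)$.

If $H<K$, no user has $\Lambda_t\ge K$. Theorem 1 then follows from the moment curve, and Theorem 3 from an orthonormal embedding. So assume $H\ge K$.

Let $M$ be the power of two with $\varepsilon H/2<M\le\varepsilon H$, and let $C=\lceil n/4^M\rceil$. Identify the items with any $n$ points of the grid
$$\{0,1\}^M\times[2^M]\times[C].$$
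The grid has at most $n+4^M\le n(1+2^{-H/2})$ points, and it does not depend on the user.

Now fix a user with $\Lambda_t=H/\lambda\ge K$, and put $\mu=(1+\varepsilon)\lambda$. For large $K$, the density of $S$ in the grid is at least
$$2^{-\lambda-\varepsilon/2}\ge2^{-\mu+\varepsilon/2}.\tag{2}$$
Let $b$ be the least power of two with $b\ge\mu+c_0$. Since $\mu\ge1$, we have $b\le\kappa\mu$. Consequently,
$$yb\le\kappa H/a_0<M\qquad\text{whenever }0\le y\le H/(a_0\mu).\tag{3}$$

For $P\subseteq\{0,1\}^M$, let $Q(P)$ be the set of $\omega\in[2^M]\times[C]$ with $P\times\{\omega\}\subseteq S$.

**Lemma 4.** *Let $a$ be an integer in $[a_0,2a_0]$. If $Q(P)$ has density at least $\sigma=2^{-(1-3\varepsilon)H/a}$, then $S$ contains a product $P\times A\times B$ with $|A|=a$ and $|B|=t$.*

*Proof.* Since $a\ge4/\varepsilon$, we have $\sigma2^M\ge2^{\varepsilon H/4}\ge2a$ for large $K$. Apply Lemma 3 with $\gamma=1$, and use $C\ge t\,2^{(1-2\varepsilon)H}$. The number of values available for $B$ is at least $2^{-a}\sigma^aC\ge t\,2^{\varepsilon H-a}\ge t$. ∎

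### B.2. Proof of Theorem 1

Let $a=a_0$ and $h=\lfloor d/2\rfloor-a-4$. For large $K$, we have $h\ge(1-\varepsilon)d/2$.

*The embedding.* Item $(z,p,c)$ receives the following $8+2a+2h\le d$ features, padded with zeros:
$$\big(\varphi(z)^i\psi(z)^j\big)_{0\le i,j\le2,\ (i,j)\ne(0,0)},\qquad(p,\dots,p^{2a}),\qquad(c,\dots,c^{2h}).$$
Suppose $|A|=a$ and $|B|=h$, and take $g$ from Lemma 2. The function
$$G=g(z)+16\prod_{p'\in A}(p-p')^2+16\prod_{c'\in B}(c-c')^2$$
is affine in the features. It is at most 1 on $P_b(u,v)\times A\times B$ and at least 16 elsewhere. So the items in this product form the top set $\{G<2\}$, for every choice of $u,v,b,A,B$.

Now replace the value $c$ of item $i$ by $c+\xi i$. For small $\xi>0$, these finitely many top sets are preserved and the $n$ values become distinct. By Section 3.1, every set of at most $h$ items is then a top set too. This proves the first assertion.

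*Finding a product inside $S$.* Let
$$s=L+1=\Big\lfloor\frac{(1-4\varepsilon)H}{a\mu}\Big\rfloor .$$
For large $K$, we have $L\ge1$ and $sa\ge(1-5\varepsilon)\Lambda_d-a\ge(1-6\varepsilon)\Lambda_d$. By (3), $Lb<M$, and in particular $b$ divides $M$.

By averaging and (2), we can fix the last $M-Lb$ bits so that the corresponding slice of $S$ has density at least $2^{-\mu}$. Read the first $Lb$ bits as $L$ letters from an alphabet of size $2^b\ge2^\mu/\varepsilon^2$. Apply Lemma 1 with $\rho=2^{-\mu}$, and append the fixed bits to $u$ and $v$. The set $P=P_b(u,v)$ has at least $(1-\varepsilon)s$ elements, and $Q(P)$ has density at least
$$2^{-\mu s/(1-\varepsilon)}\ge2^{-(1-3\varepsilon)H/a}.$$
Apply Lemma 4 and keep $h$ elements of $B$. This gives a top set inside $S$ of size at least $(1-\varepsilon)sah\ge(1-8\varepsilon)d\Lambda_d/2$. ∎

### B.3. Proof of Theorem 3

*The embedding.* Split the $M$ bits into $m=1+\log M$ blocks of lengths $1,1,2,4,\dots,M/2$. The vector of item $(z,p,c)$ concatenates one-hot encodings of:

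- each of the $m$ blocks of $z$, and $p$, each scaled by $\sqrt{\varepsilon/(m+1)}$;
- the value $c$, scaled by $\sqrt{1-2\varepsilon}$;
- the identity of the item, scaled by $\sqrt\varepsilon$.

This is a unit vector. On the identity coordinates, the normalized indicator of any $\beta$ relevant items achieves margin $\sqrt{\varepsilon/\beta}$. This proves the first assertion.

*Finding a product inside $S$.* Put $Z=(1-4\varepsilon)H/\mu$, which exceeds $a_0$ for large $K$. Let $r$ be the largest integer with $2^ra_0\le Z$, and let $a=\lfloor Z/2^r\rfloor$. Then $a_0\le a<2a_0$ and
$$(1-6\varepsilon)\Lambda\le(1-\varepsilon)Z\le2^ra\le Z .$$
By (3), $2^rb<M$, so there are blocks of lengths $b,2b,\dots,2^{r-1}b$. Fix the values of all other blocks so that the density bound (2) is retained.

Put $\gamma=\varepsilon/4$ and $\sigma_i=2^{-2^i\mu+2\gamma}$. The current density is at least $\sigma_0$. For $i=0,\dots,r-1$, use Lemma 3 to choose two values of the block of length $2^ib$, and pass to the intersection of their slices. The lemma applies because
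$$\sigma_i\,2^{2^ib}\ge2^{2^i(b-\mu)}\ge2^{c_0}\ge4/\gamma .$$
It leaves density at least $(2^{-\gamma}\sigma_i)^2=\sigma_{i+1}$.

The chosen values define a product $P$ of $2^r$ strings, and $Q(P)$ has density at least $2^{-2^r\mu}\ge2^{-(1-4\varepsilon)H/a}$. Apply Lemma 4 and keep $h=\lceil k/(2^ra)\rceil$ elements of $B$. Then $P\times A\times B\subseteq S$ has at least $k$ items.

*The score function.* Score an item by the number of its $m+2$ components that take a chosen value. Items in the product score $m+2$, and all others score at most $m+1$. This score equals $w^Tx$ for a vector with
$$\|w\|^2\le\frac{(2m+a)(m+1)}{\varepsilon}+\frac h{1-2\varepsilon}.$$
Since $m\le\log H$ and $h\le1+k/((1-6\varepsilon)\Lambda)$,
$$1/\delta(S)\le\|w\|\le K\log H+(1-8\varepsilon)^{-1/2}\sqrt{k/\Lambda}.$$
Finally, $(1-\eta)^{-1/2}\le1+\eta$ for $\eta\le1/2$. ∎

### B.4. Proof of Proposition 1

We use the following case of the multidimensional Szemerédi theorem (Furstenberg & Katznelson, 1978). For fixed $k$ and $\sigma>0$, and all large $N$, every subset of $[N]^k$ of density at least $\sigma$ contains points $c,c+ae_1,\dots,c+ae_k$ with $a$ a positive integer.

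Identify the items with $n$ points of $[N]^k$, where $N=\lceil n^{1/k}\rceil$. Then $S$ has density at least $\rho2^{-k}$, so it contains such a configuration when $n$ is large.

Let $f_0,f_1,\dots$ be orthonormal vectors, and put $y_j=(f_0+f_j)/\sqrt2$. Define the unit vectors
$$x_z=y_{z_1}\otimes\dots\otimes y_{z_k}\otimes f_{\sum_iz_i},\qquad w=y_{c_1}\otimes\dots\otimes y_{c_k}\otimes f_{a+\sum_ic_i}.$$
The score $w^Tx_z$ is zero unless $\sum_iz_i=a+\sum_ic_i$. In that case it equals $2^{-j}$, where $j\ge1$ is the Hamming distance between $z$ and $c$. The points with this sum and $j=1$ are exactly the $k$ points $c+ae_i$. They score $1/2$, and every other item scores at most $1/4$. ∎

## Appendix C. Lower Bounds on the Dimension

A sufficiently small perturbation of an embedding preserves all its top sets, because each can be defined with a threshold that equals no score. It also preserves any finite collection of strict inequalities between order statistics of scores. When bounding depths or gains from above, we may therefore assume general position and distinct scores. Every top set of size at least $j$ then contains one of size exactly $j$.

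The following count is the argument of Clarkson & Shor (1989), with the dependence on $d$ made explicit.

**Lemma 5.** *For $n>d$ points in general position in $\mathbb R^d$, and $j\ge1$, the number of top sets of size at most $j$ is at most $(n/d)^{d/2}(26(1+j/d))^d$.*

*Proof.* For a top set $T$, consider the cone of pairs $(w,\theta)$ with $w^Tx_i\ge\theta$ on $T$ and $w^Tx_i\le\theta$ off $T$. It is nonzero and pointed. An extreme ray gives an oriented hyperplane through exactly $d$ points. The set $T$ consists of the points strictly above it and some of these $d$ points. The count is therefore at most $2^dF$, where $F$ is the number of oriented hyperplanes through $d$ points with at most $j$ points above.

Keep each point independently with probability $p=d/(d+j)$. For each such hyperplane, the probability that its $d$ points are kept and all points above it are discarded is at least $p^d(1-p)^j$. Put $h=\lfloor d/2\rfloor$. By the upper bound theorem (McMullen, 1970), the convex hull of $r>d$ points has at most $2\binom rh$ facets. This bound also covers the two oriented hyperplanes that arise when $r=d$. Taking expectations gives
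$$F\,p^d(1-p)^j\le2\binom nhp^h\le2(2en/d)^{d/2}.$$
Now use $p^{-1}=1+j/d$, $(1-p)^{-j}\le e^d$ and $4e\sqrt{2e}<26$. ∎

**Proof of Theorem 2.** A fixed set of size $j$ lies in $S$ with probability at most $(n_+/n)^j=2^{-j\lambda}$. Lemma 5 and a union bound give (1).

Let $j$ be the least integer for which $u=j/d\ge(1+\eta)\Lambda_d/2+K$. For large $K$, we have $1+\log(26(1+u))\le\eta u\lambda/2$. Also $(1-\eta/2)u\ge\Lambda_d/2$. So the right side of (1) is at most $2^{-d}$. ∎

For $d\le k$ and $u=k/d$, we have $\log(n/d)=\Lambda\lambda+\log u$. Hence (1) gives
$$\tfrac1d\log\Pr[\tau(S)\ge k]\le(\Lambda/2-u)\lambda+\tfrac32\log(1+u)+5.\tag{4}$$

**Proof of Corollary 1.** Let $d=D(n,n_+,k)\ge1$ and $u=k/d$. Either $u<1$, or (4) applies with probability one and yields $u\le\Lambda/2+\frac32\log(1+u)+5$. Since $\Lambda\ge1$, both cases give $u=O(\Lambda)$. They also give $u\le(1/2+o(1))\Lambda$ as $\Lambda\to\infty$. These are the two lower bounds.

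For the upper bounds, assume $K\ge4$. We claim that $\Lambda\ge K$ implies
$$D(n,n_+,k)\le\max\Big\{2K,\Big\lceil\frac{2k}{(1-\eta)\Lambda}\Big\rceil\Big\}.\tag{5}$$
If $k<K$, use the moment curve. Otherwise, with $K$ an integer, let $d$ be the larger of $K$ and the ceiling in (5). Then $d\le k$, so $\Lambda_d\ge\Lambda$, and Theorem 1 gives $\tau(S)\ge k$ for all users of size $n_+$. This proves (5).

Letting $\eta\to0$ gives the asymptotic upper bound. For the uniform bound, take $\eta=1/2$ and use $D\le2k$ when $\Lambda<K$. ∎

**Proof of Corollary 2.** If $d>k$, then (5) shows that gain 1 is eventually attainable, and $d\Lambda/(2k)\ge1$. So let $d\le k$. A user can attain gain at least $\min\{1,\tau(S)/k\}$. Theorem 1 and $\Lambda_d\ge\Lambda$ therefore give the lower bound.

For the upper bound, suppose that the gain exceeds $(i-1)/k$ for an integer $i\ge1$. Then the $i$-th positive outranks the $k$-th negative. Hence some top set of size at most $2k$ contains $i$ positives. For a random $S$, Lemma 5 bounds the probability of this event by
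$$(n/d)^{d/2}\big(26(1+2k/d)\big)^d\,2^{2k}\,2^{-i\lambda}\le2^{(d\Lambda/2-i)\lambda+c_1k},$$
where $c_1$ is an absolute constant. This is less than one for the least integer $i>d\Lambda/2+c_1k/\lambda$. Some user therefore has gain at most $d\Lambda/(2k)+c_1/\lambda$, and $\lambda\to\infty$. ∎

**Proof of Proposition 2.** Under the $\beta$-margin, the $k$ lowest positives have mean score above every negative, so the highest of them outranks every negative. Hence $\tau(S)\ge j:=n_+-k+1\ge n_+/2$. Since $\Lambda_j\le2$, Corollary 1 gives $d=\Omega(n_+)$. The strong condition implies the $\beta$-margin, so it is covered too.

For the moderate condition, suppose that $2(d+1)\le n_+$. We construct a user who violates it. Identify item $i$ with $(x_i,1)$, and start with $F=\emptyset$. While the items outside $\operatorname{span}F$ are linearly dependent modulo $\operatorname{span}F$, choose a minimal such dependence. Label its items relevant or irrelevant according to whether their coefficients are positive or negative, and add them to $F$.

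Each step adds $r+1$ items and raises the rank by $r$, for some $r\ge1$. Thus $|F|\le2\operatorname{rank}F$. At the end, at most $d+1-\operatorname{rank}F$ items lie outside $\operatorname{span}F$. Label them irrelevant. At most $2(d+1)\le n_+\le n_-$ items have been labeled, so the labeling extends to a user $S$ of size $n_+$. Note that $S\subseteq\operatorname{span}F$.

Let $g$ be an affine function with $g\ge0$ on $S$ and $g\le0$ off $S$. Apply $g$ to the chosen dependences in order. Each gives a vanishing sum of nonnegative terms, so $g=0$ on $F$, and hence on $S$. Under the moderate condition, however, $g(x)=w^Tx-w^Tx^-_{(1)}$ is such a function and is at least 1 on some positive. Therefore $d>n_+/2-1$. ∎

## Appendix D. Proof of Theorem 4

Suppose that an embedding in the unit ball has $\delta(S)\ge\delta>0$ for all $S$ of size $n_+$. Then $\delta\le2$. Fix a small $\varepsilon\le1/8$, depending only on $\eta$.

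For each $S$, take a vector $w$ that attains its margin, and round the highest negative score up to a multiple $\theta_S$ of $\varepsilon\delta$. There is a set $T\subseteq S$ of size $k$ with
$$w^Tx_i\ge\theta_S+(1-\varepsilon)\delta\quad(i\in T),\qquad w^Tx_i\le\theta_S\quad(i\notin S).$$
The number $\theta_S$ lies in a fixed set of at most $3/(\varepsilon\delta)$ values.

Call $W\subseteq[n]$ *good for $S$* if $|W|\ge(1-\varepsilon)k$ and $|W\setminus S|\le\varepsilon|W|$. We describe a random procedure that never sees $S$, and we bound its chance of producing a good set from both sides.

*The procedure.* Choose $\theta$ uniformly among its possible values, and set $v=0$. Write $W(v)=\{i:v^Tx_i>\theta+\varepsilon\delta\}$. In each round, take one of three actions, each with probability $1/3$.

1. Stop and output $W(v)$.
2. Draw $i$ uniformly from $[n]$, and add $(1-2\varepsilon)\delta x_i$ to $v$.
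3. If $W(v)$ is nonempty, draw $i$ uniformly from it, and subtract $\varepsilon\delta x_i$ from $v$.

*Lower bound.* Fix $S$ and suppose that $\theta=\theta_S$. If $W=W(v)$ is not good, one of two cases applies.

- If $|W|<(1-\varepsilon)k$, then more than $\varepsilon k$ items lie in $T\setminus W$. Each has $(w-v)^Tx_i\ge(1-2\varepsilon)\delta$. Action 2 on such an item lowers $\|w-v\|^2$ by at least $(1-2\varepsilon)^2\delta^2$. Such a move has probability at least $\varepsilon k/(3n)$.
- Otherwise, $|W\setminus S|>\varepsilon|W|$. Each item of $W\setminus S$ has $(v-w)^Tx_i>\varepsilon\delta$. Action 3 on such an item lowers $\|w-v\|^2$ by at least $\varepsilon^2\delta^2$. Such a move has probability at least $\varepsilon/3$.

Initially $\|w-v\|^2\le1$. A run that makes only these moves thus reaches a good set after at most $N_1=((1-2\varepsilon)\delta)^{-2}$ moves of the first kind and $N_2=(\varepsilon\delta)^{-2}$ moves of the second. It then stops with probability $1/3$. For every $S$, therefore,
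$$\Pr[\text{the output is good for }S]\ge\frac{\varepsilon\delta}9\Big(\frac{\varepsilon k}{3n}\Big)^{N_1}\Big(\frac\varepsilon3\Big)^{N_2}\ge2^{-N_1\Lambda\lambda-K_1/\delta^2},$$
where $K_1$ depends only on $\varepsilon$.

*Upper bound.* Draw $S$ uniformly and independently of the procedure. Let $h_2$ denote binary entropy. A fixed set of size $m\ge(1-\varepsilon)k$ has at most $2^{h_2(\varepsilon)m}$ subsets of size at least $(1-\varepsilon)m$. Each lies in $S$ with probability at most $2^{-(1-\varepsilon)m\lambda}$. Since $\lambda\ge1$ and $\varepsilon+h_2(\varepsilon)<1$,
$$\Pr[\text{the output is good for }S]\le2^{-(1-\varepsilon)(1-\varepsilon-h_2(\varepsilon))k\lambda}.$$

Comparing the two bounds and dividing by $\lambda\ge1$ gives
$$(1-\varepsilon)\big(1-\varepsilon-h_2(\varepsilon)\big)\,k\delta^2\le\frac{\Lambda}{(1-2\varepsilon)^2}+K_1 .$$
For small enough $\varepsilon$, this is the theorem. ∎

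## Appendix E. Proof of Theorem 5

*(a)* We have $n_+/k=(n/n_+)^{\Lambda-1}\to\infty$. Since $\lambda\to\infty$, replacing $n_+$ by $\lceil n_+/10\rceil$ changes $\Lambda$ by a factor $1-o(1)$. Apply (5) with $\eta/2$ in place of $\eta$. Eventually there is an embedding of $n$ items in $\mathbb R^d$ in which every set of at least $n_+/10$ items contains a top set of size at least $k$. Let $\mathcal D$ be the law of the vector of a uniformly random item.

The number of items never drawn as a negative has mean at least $n/e$. By the bounded differences inequality, it is at least $n/3$ with probability tending to one. Condition on this event. Each such item is drawn as a positive with probability at least $n_+/(2n)$. The set $S$ of items drawn only as positives therefore has mean size at least $n_+/6$. A second application of bounded differences gives $|S|\ge n_+/10$ with probability tending to one. A top set of size at least $k$ inside $S$ contains at least $k$ sampled positives and no sampled negative, so it gives zero empirical risk.

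Now fix any $f$, and let $a_\pm=\mathcal D(A_\pm)$. Then $a_\pm\ge\gamma_\pm$ and $A_-\subseteq A_+$. Every point of $A_+\setminus A_-$ scores below every point of $A_-$. By symmetry within $A_-$,
$$R(f)\ge\frac{(a_+-a_-)a_-+a_-^2/2}{\gamma_+\gamma_-}\ge\frac{a_+a_-}{2\gamma_+\gamma_-}\ge\frac12 .$$

*(b)* List the $n$ sampled points in random order, and condition on this list. The positives then form a uniformly random subset of size $n_+$. Here $u=k/d\ge(1+\eta)\Lambda/2\to\infty$. The right side of (4) is at most $-\eta u/(1+\eta)+\frac32\log(1+u)+5$, which tends to $-\infty$. Hence $\Pr[\tau(S)\ge k]\to0$. ∎
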